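# Limits of Soft Tournament Scores: Sharp Guarantees for the Top-Ranked Alternative

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft tournament layers replace the Top Cycle and the Uncovered Set by smooth scores of pair probabilities, and they can rank a nonmember first. We determine how much of this failure a better design can remove. Every real-analytic layer on $n$ alternatives has an input on which its top-ranked alternative wins at most one comparison and is covered by all but at most two opponents. On some transitive input, its top-ranked alternative beats at most $\lfloor\log_2n\rfloor$ opponents. The best possible guarantee on the number of opponents reached within $K$ majority steps is exactly $\min\{K,\lfloor\log_2n\rfloor\}$. The proof shows that analytic layers have the same worst-case power as parity decision trees with distinct leaf labels. For fixed $n\ge3$ and margins at least $\Delta$, polynomial degree $\Theta(\log(1/\Delta))$ is necessary and sufficient to rank a core member first. Infinitely differentiable scores can recover both cores at every margin, but if they treat alternatives symmetrically, all derivatives of their differences must vanish at the neutral input.

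## 1 Introduction

A matrix of pair probabilities defines a majority tournament. Its Top Cycle (TC) and Uncovered Set (UC) identify the leading alternatives even when the tournament has cycles. Soft Tournament Equilibrium (STE; Alqithami, 2026) approximates these cores by differentiable scores built from sigmoids and log-sum-exp. The scores recover the cores when the temperatures are small enough for the margins at hand. However, Proposition 4 of that paper gives an exactly known three-alternative matrix on which the UC score ranks another alternative above the Condorcet winner. No cutoff or shortlist size then recovers the core.

That example concerns one formula. We ask what remains when the formula is free: *how good is the top-ranked alternative guaranteed to be under the best analytic score?* We allow any depth, any learned parameters, and any fixed temperatures. The scores need not be calibrated, bounded, or symmetric.

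We give the exact answer at every path depth. In particular, no analytic layer guarantees even two wins for its top-ranked alternative, so the one-win guarantee of the Borda score is optimal. We also characterize all guarantees that analytic layers can attain, determine the polynomial degree needed under a margin assumption, and show what an exact smooth layer must give up.

**Relation to prior work.** Positional scoring rules can miss a Condorcet winner (Condorcet, 1785; Fishburn, 1974). Among them, Borda's rule is distinguished by never electing a Condorcet loser (Fishburn and Gehrlein, 1976). These scores are linear in ballot frequencies. Ge et al. (2024) prove failures of majority consistency for linear reward models fitted with a broad class of convex losses. An et al. (2026) construct smooth losses that recover classical rules as smoothing vanishes. Soft Condorcet Optimization gives a Condorcet winner the maximal rating (Lanctot et al., 2025). It uses a global minimizer of a nonconvex, box-constrained problem, which need not depend analytically on the data. We know of no earlier bound for arbitrary analytic scores.

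The closest algebraic result is that no polynomial is positive on one open quadrant and negative on the other three (Minsky and Papert, 1969). Beigel et al. (1995) and Sherstov (2013) give sharp quantitative versions for the intersection of two majorities. These results concern one function and a fixed threshold. Comparing several scores is more powerful: the four scores $\pm x\pm y$ identify all four quadrants.

Our reduction uses dominant monomials, as in the lopsidedness criterion of Purbhoo (2008). The underlying idea that signs become parities at separated scales is familiar from fans in real algebraic geometry (Andradas et al., 1996). Our degree upper bound uses the construction of Newman (1964). The new ingredients are the tree characterization of the maximizer and the exact solution of the resulting tournament problem.

## 2 Score layers and hard cores

Let $V$ be a set of $n\ge2$ numbered alternatives and put $N=\binom n2$. We describe reciprocal pair probabilities by their margins $x_{ab}=P_{ab}-1/2=-x_{ba}$, so that $x\in[-1/2,1/2]^N$. The *neutral input* is $x=0$. An input is *strict* if no margin is zero. It then defines a tournament $T(x)$, with $a\to b$ iff $x_{ab}>0$.

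Let $\rho_K(a,T)$ count the opponents that $a$ reaches by directed paths of length at most $K$. Thus $\rho_1$ counts wins. An opponent covers $a$ exactly when $a$ cannot reach it within two steps, and

$$
\mathrm{TC}(T)=\{a:\rho_{n-1}(a,T)=n-1\},\qquad
\mathrm{UC}(T)=\{a:\rho_2(a,T)=n-1\}.
$$

A *score layer* is a map $s:[-1/2,1/2]^N\to\mathbb R^V$. Write $\operatorname{top}_s(x)$ for the maximizer of $s_a(x)$ with least index. Every nonempty upper-threshold set contains this alternative. The layer's *depth-$K$ guarantee* is

$$
g_K(s)=\min_{x\text{ strict}}\rho_K(\operatorname{top}_s(x),T(x)).
$$

A layer is *equivariant* if relabeling the alternatives relabels their scores.

**Definition 1 (Finite order).** A layer has *finite order* if, for some $k\ge0$, it is $C^k$ near $0$ and each difference $s_a-s_b$ either vanishes identically near $0$ or has a nonzero Taylor polynomial of order $k$ at $0$.

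**Layers covered by the definition.** Every layer that is real-analytic near $0$ has finite order. Examples include:

- the canonical STE scores at any positive temperatures;
- finite networks of affine maps, products, sigmoid, tanh, softmax, and log-sum-exp;
- expected hard-core memberships under independent Gaussian perturbations of the margins;
- unconstrained minimizers of jointly analytic losses with positive definite parameter Hessian, such as Bradley–Terry ratings normalized to sum to zero.

The last case follows from the analytic implicit function theorem. Our bounds for finite-order layers use only their values near $0$.

## 3 Parity selectors

Encode a tournament by bits $y_{ab}\in\mathbb F_2$, with $y_{ab}=1$ iff $a\to b$. The equations $y_{ab}+y_{ba}=1$ make the set $\mathcal T(V)$ of tournaments an affine space over $\mathbb F_2$. A *test* is an affine function $\mathcal T(V)\to\mathbb F_2$.

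**Definition 2 (Parity selector).** A *selector* is a binary decision tree whose internal nodes carry tests and whose leaves carry *distinct* alternatives, called its *candidates*. Its output on $T$ is denoted $\omega(T)$.

A test may involve any number of edges. The restriction is that each candidate survives only one of its two outcomes.

For $r\in(0,1/2]^N$, let $x(T,r)$ be the input with tournament $T$ and absolute margins $r$.

**Theorem 1 (Layers and selectors).**

(a) If $s$ has finite order, there are vectors $r$ arbitrarily close to $0$ for which $T\mapsto\operatorname{top}_s(x(T,r))$ is computed by a selector. At these inputs, two scores tie only if they agree identically near $0$.

(b) If $s$ is polynomial of degree at most $d\ge1$ in each variable, the same conclusions hold for some $r\in[\tfrac12e^{-7dN^3},\tfrac12]^N$.

(c) For every selector $\omega$, there is a polynomial layer whose unique maximizer is $\omega(T(x))$ at every strict input $x$.

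Consequently, for any choice of acceptable sets $C(T)\subseteq V$, some analytic layer always ranks an acceptable alternative first if and only if some selector always outputs one. Appendix A contains all proofs.

## 4 Sharp guarantees and margin bounds

Call $T$ *thin at $a$* if, for every integer $j\ge1$, at most one vertex has directed distance exactly $j$ from $a$.

**Theorem 2 (Optimal guarantee).** Let $s$ have finite order. Every neighborhood of the neutral input contains:

(a) a nonempty open set of strict inputs for which $T(x)$ is thin at $\operatorname{top}_s(x)$;

(b) a nonempty open set of strict inputs for which $T(x)$ is transitive and $\operatorname{top}_s(x)$ beats at most $\lfloor\log_2n\rfloor$ opponents.

For every integer $K\ge1$,

$$
\max_{s\text{ of finite order}}g_K(s)=\min\{K,\lfloor\log_2n\rfloor\},
\tag{1}
$$

and a single polynomial layer attains the maximum for all $K$.

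In case (a), the top-ranked alternative has at most one win and is covered by at least $n-3$ opponents. In case (b), both cores consist of the Condorcet winner, and for $n\ge3$ the layer ranks another alternative first. Neither failure depends on tie-breaking unless two scores are identical near $0$.

The Borda scores $s_a=\sum_{b\ne a}x_{ab}$ sum to zero, and an alternative with no wins has negative score. They therefore attain (1) for $K=1$. Higher-order terms help at greater depths. For example, with $V=\{0,1,2,3\}$ and $q=\prod_{a<b}x_{ab}^2$, take

$$
s_0=x_{01}+qx_{02},\quad s_2=x_{01}-qx_{02},\quad
s_1=-x_{01}+qx_{13},\quad s_3=-x_{01}-qx_{13}.
$$

The maximizer always reaches two opponents within two steps. By Theorem 2, no analytic layer improves on this two-step guarantee, for any number of alternatives.

Access to complete rankings does not remove the obstruction.

**Corollary 1 (Scores of ballot frequencies).** Suppose a voting rule maximizes scores that are analytic in the frequencies of the $n!$ rankings near the uniform distribution, breaking ties by index. Each failure in Theorem 2 occurs for some finite electorate.

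### 4.1 Degree under a margin assumption

**Theorem 3 (Degree and margin).** Let $n\ge3$, $0<\Delta\le1/4$, and $C\in\{\mathrm{TC},\mathrm{UC}\}$. Consider inputs whose absolute margins are all at least $\Delta$.

(a) If a polynomial layer has degree at most $d$ in each variable, where
$$1\le d\le\frac{\log(1/(2\Delta))}{7N^3},$$
then each failure in Theorem 2 occurs at such an input.

(b) Let $m$ be the least even integer with $3^m\ge2N$. Some equivariant polynomial layer of degree at most $m\lceil\log_2(1/\Delta)\rceil$ in each variable ranks every member of $C(T(x))$ strictly above every nonmember at all such inputs.

For fixed $n$, a constant factor in the degree thus separates a guarantee of one win from exact separation of the core.

### 4.2 What an exact smooth score requires

**Proposition 1 (Flatness).**

(a) Let $n\ge3$, and let $s$ be equivariant and $C^k$ near $0$. Suppose the Condorcet winner has maximal score at every strict transitive input near $0$. Then all derivatives of order at most $k$ of every difference $s_a-s_b$ vanish at $0$.

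(b) Fix $\tau>0$. Put $\Phi_{ab}=e^{-\tau/x_{ab}}$ when $x_{ab}>0$, and let all other entries of $\Phi$ be zero. The layer
$$
s^{(K)}_a=\prod_{b\ne a}\big((I+\Phi)^K\big)_{ab}
$$
is equivariant, nonnegative, and $C^\infty$. At every strict input, its positive coordinates are exactly UC when $K=2$ and exactly TC when $K=n-1$.

Differentiability is therefore compatible with exact recovery. For an equivariant layer, the price is that no derivative at the neutral input distinguishes between alternatives.

## 5 Interpretation and limitations

Table 1 compares the best guarantees in the two regularity classes.

| Layer class | Wins | Reach in two steps | Total reach |
|---|---|---|---|
| Analytic, or of finite order | $1$ | $2$ | $\lfloor\log_2n\rfloor$ |
| All $C^\infty$ layers | not studied here | $n-1$ | $n-1$ |

*Table 1: Best guarantees for the top-ranked alternative when $n\ge4$. UC membership requires two-step reach $n-1$; TC membership requires total reach $n-1$.*

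These are worst-case statements, and the failing inputs may have very small margins. They are consistent with STE's recovery theorem, in which temperatures depend on a margin bound. They do not estimate how often failures occur on recorded data. Transitivity in Theorem 2 concerns only the majority relation, with no assumption on the sizes of the margins. Layers with kinks at the neutral input, including many ReLU networks, fall outside Definition 1.

Our negative results apply to equivariant layers, but the construction attaining (1) is not equivariant. We have not determined whether equivariance lowers the optimum for $K\ge2$. Theorem 3 is sharp in $\Delta$ for fixed $n$; its dependence on $n$ is not optimized, and its construction is not claimed to be efficient.

## 6 Conclusion

The ordering failure observed for STE occurs in every analytic tournament layer on three or more alternatives. The best guarantee on depth-$K$ reach is $\min\{K,\lfloor\log_2n\rfloor\}$. An equivariant $C^\infty$ layer that always ranks a core member first must either rely on a restriction of its inputs, such as a margin bound, or have score differences that are flat at the neutral input.

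**AI use statement.** This paper was written by an AI system. It reports no experiments, and its proofs have not been checked by a proof assistant.

## Appendix A: Proofs

**Reading guide.** Section A.1 relates layers to selectors. Sections A.2 and A.3 construct the two kinds of failing tournament. Section A.4 completes the main theorem, and Section A.5 treats degree and flatness.

### A.1 Proof of Theorem 1: dominant monomials

Let $f=\sum_\alpha c_\alpha x^\alpha$ and $r\in(0,\infty)^N$. The *size* of the term $\alpha$ at $r$ is $|c_\alpha|r^\alpha$. This term *dominates* if

$$
\sum_{\beta\ne\alpha}|c_\beta|r^\beta<\tfrac12|c_\alpha|r^\alpha.
$$

In that case $f$ has the sign of $c_\alpha x^\alpha$ at every point $x(T,r)$.

**Lemma 1 (Simultaneous domination).** Given at most $N$ nonzero polynomials in $N$ variables, of degree at most $d\ge1$ in each variable, there is an $r\in[\tfrac12e^{-7dN^3},\tfrac12]^N$ at which each has a dominant term.

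*Proof.* Associate with each polynomial the convex function

$$
F(t)=\max_{\alpha:c_\alpha\ne0}\{\log|c_\alpha|+\alpha\cdot t\}.
$$

On an axis-parallel line its slopes lie in $\{0,\ldots,d\}$, so it has at most $d$ breakpoints there.

Choose $t=\log r$ uniformly in the corresponding cube of side $7dN^3$. Consider the $N$ axis-parallel segments of half-length $3N$ centered at $t$. The probability that some $F$ has a breakpoint on one of them is at most

$$
N\cdot N\cdot\frac{6Nd}{7dN^3}<1.
$$

Almost surely, each $F$ also has a unique maximizing exponent at $t$. Fix $t$ with unique maximizers and no such breakpoints.

For a given polynomial, let $\alpha$ be its maximizing exponent. It remains a maximizer along all $N$ segments. If $\|\beta-\alpha\|_\infty=j\ge1$, comparison at a suitable segment endpoint gives

$$
|c_\beta|r^\beta\le e^{-3Nj}|c_\alpha|r^\alpha.
$$

There are at most $(2j+1)^N\le3^{Nj}$ such exponents, and $\sum_{j\ge1}(3e^{-3})^{Nj}<1/2$. ∎

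**Lemma 2 (Extracting a selector).** Let $p_a$, $a\in A$, be polynomials whose pairwise differences all have dominant terms at $r$. The unique maximizer of $p_a(x(T,r))$ over $A$ is computed by a selector with candidate set $A$.

*Proof.* Induct on $|A|$, the case $|A|=1$ being trivial. Let $M$ be the largest size of any term in any difference. Suppose it is attained by $\alpha$ in $p_u-p_v$. Every nondominant term of every difference has size less than $M/2$.

Let $z_a$ be $r^\alpha$ times the coefficient of $x^\alpha$ in $p_a$, and name $u,v$ so that $z_u-z_v=M$. Set

$$
X=\{a:z_a\ge(z_u+z_v)/2\},\qquad Y=A\setminus X.
$$

Both sets are nonempty. If $a\in Y$, then $z_u-z_a>M/2$, so $\alpha$ dominates $p_u-p_a$. Hence $p_u>p_a$ whenever $x^\alpha>0$. If $a\in X$, then $z_a-z_v\ge M/2$, and similarly $p_v>p_a$ whenever $x^\alpha<0$.

The maximizer therefore lies in $X$ exactly when $x^\alpha>0$. This condition is a test on $T$. Use it at the root, and apply induction to $X$ and $Y$. ∎

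*Proof of Theorem 1.* For (b), retain only the least-index alternative in each class of identical scores, and apply Lemmas 1 and 2.

For (a), do the same with scores that agree near $0$. Let $p_a$ be the order-$k$ Taylor polynomials of the retained scores. Apply Lemma 1 to the lowest nonzero homogeneous parts of the differences $p_a-p_b$, obtaining $r$.

Suppose such a part has degree $j\le k$. At $\lambda r$, the higher terms have total size $O(\lambda^{j+1})$. For small $\lambda>0$, its dominant term therefore also dominates $p_a-p_b$. Moreover, $|p_a-p_b|\ge c\lambda^j$ at all points $x(T,\lambda r)$, for some $c>0$. The Taylor remainders are $o(\lambda^k)$, so $s$ and $p$ give the same strict order on the retained alternatives at these points. Lemma 2 applies.

For (c), associate with each internal node $\nu$ a signed squarefree monomial $m_\nu(x)$ that is positive exactly when its test equals one. A constant test receives $\pm1$. Put $q=\prod_{a<b}x_{ab}^2$. At strict inputs, $0<q\le1/4$ and

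$$
\frac q{1-q}<\sqrt q\le|m_\nu|\le1.
$$

For a candidate $a$, define

$$
s_a=\sum_{\nu\text{ on the path to }a}\pm q^{\operatorname{depth}(\nu)}m_\nu,
$$

using the plus sign when the path takes outcome one. The root has depth zero. Give noncandidates score $-2$, which is below every candidate's score.

If $a=\omega(T(x))$ and the path to another candidate $b$ diverges at a node $\nu$ of depth $j$, then

$$
s_a-s_b\ge2q^j\left(|m_\nu|-\frac q{1-q}\right)>0.\qquad∎
$$

### A.2 Every selector has a thin outcome

We say that $X$ is *above* $Y$ if every vertex of $X$ beats every vertex of $Y$. For disjoint $X,Y$ and $H\subseteq X\times Y$, write

$$
\psi_H=\sum_{(a,b)\in H}y_{ab}\in\mathbb F_2.
$$

This equals $|H|\bmod2$ when $X$ is above $Y$, and zero when $Y$ is above $X$. A *sink* is a vertex with no wins.

A nonempty affine subspace $L_D\subseteq\mathcal T(D)$ is *flexible* if, for every $d\in D$, some member of $L_D$ is thin at $d$. We allow $D=\varnothing$.

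**Lemma 3 (Adding one equation).** Let $L_D$ be flexible, $B\cap D=\varnothing$, $G\subseteq B\times D$, and $\beta\in\mathbb F_2$. Suppose either that $\beta=|G|\bmod2$, or that $|D|=1$ and $G\ne\varnothing$. Then

$$
\{T\in\mathcal T(B\cup D):T[D]\in L_D,\ \psi_G=\beta\}
$$

is flexible.

*Proof.* First take $d\in D$. If $\beta=|G|\bmod2$, put $B$ above a member of $L_D$ that is thin at $d$. Otherwise $D=\{d\}$. Choose $(b,d)\in G$, let $d\to b$, and put all other vertices above $\{b,d\}$. This tournament is thin at $d$ and has $\psi_G=|G|-1=\beta$ in $\mathbb F_2$.

Now take $b\in B$. If some pair of $G$ avoids $b$, make $b$ a sink and orient that pair to satisfy the equation. Suppose every pair of $G$ contains $b$. If $\beta=0$, again make $b$ a sink. If $\beta=1$, choose $(b,d)\in G$, let $b$ beat only $d$, choose $T[D]\in L_D$ thin at $d$, and put $B\setminus\{b\}$ above the rest. In each case $T$ is thin at $b$. ∎

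An affine space $L\subseteq\mathcal T(A\cup D)$ is *admissible for $A$* if, for some flexible $L_D$, it has one of the following forms.

- **Type I:** $|A\cap D|\le1$ and $L=\{T:T[D]\in L_D\}$.
- **Type II:** $A\cap D=\varnothing$ and $L=\{T:T[D]\in L_D,\ \psi_G=1\}$, where $\varnothing\ne G\subseteq A\times D$ and either $|G|$ is odd or $|D|=1$.

Both types are flexible by Lemma 3.

**Lemma 4 (Thin outcome).** Let $\omega$ be a selector on $V=A\cup D$ with candidate set $A$, and let $L$ be admissible for $A$. Some $T\in L$ is thin at $\omega(T)$.

*Proof.* Induct on $|A|$. For $|A|=1$, use flexibility. Otherwise the root splits the candidates into nonempty sets $X,Y$. Let $\chi_X$ be the test that equals one when the root leads to $X$, and put $\chi_Y=1+\chi_X$.

A *reduction to $X$* consists of a space $L'\subseteq\mathcal T(Z)$ admissible for $X$, where $X\subseteq Z\subseteq V$, and an affine map

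$$
\iota:L'\to L\cap\{\chi_X=1\}
$$

such that $\iota(S)$ restricts to $S$ and has $V\setminus Z$ above $Z$.

Such a reduction completes the proof. Compose the tests of the $X$-subtree with $\iota$ and extend them affinely to $\mathcal T(Z)$. Induction supplies $S\in L'$ thin at the resulting output. No edge leaves $Z$ in $\iota(S)$, so $\iota(S)$ is thin at the same vertex. Reductions to $Y$ are symmetric. A reduction is *free* if $Z=X$ and $L'=\mathcal T(X)$.

Choosing between two fixed orientations according to the value of a test is an affine operation. All orientations left unspecified below are fixed arbitrarily.

*Case 1: the constraints avoid one side.* Suppose that, after possibly exchanging $X$ and $Y$, either $L$ has type I with $X\cap D=\varnothing$, or it has type II and no pair of $G$ meets $X$. This includes every type I space. With $W=Y\cup D$, we have $L=\{T:T[W]\in L_W\}$, where $L_W$ is admissible for $Y$ and hence flexible. Write

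$$
\chi_X=f(T[X])+g(T[W])+\psi_H,\qquad H\subseteq X\times W,
$$

with $f,g$ affine.

If $g$ is nonconstant on $L_W$, put $W$ above $X$ and choose between two members of $L_W$ to make $\chi_X=1$. This is a free reduction to $X$. If $f$ is nonconstant, put $X$ above $W$ and choose between two orientations of $X$ to make $\chi_X=0$. This is a reduction to $Y$ with space $L_W$.

Otherwise $\chi_X=\psi_H+\kappa$ on $L$, for a constant $\kappa$.

- If $\kappa=1$, put a fixed member of $L_W$ above $X$. This is a free reduction to $X$.
- If $\kappa=0$ and $|H|$ is even, put $X$ above $W$. This is a reduction to $Y$ with space $L_W$.
- If $\kappa=0$ and $|H|$ is odd, then $L\cap\{\chi_X=1\}$ has type II for $X$, with $W$ in place of $D$. The identity map is a reduction.

*Case 2: the equation meets both sides.* Now $L$ has type II and $G=G_X\sqcup G_Y$, where $G_X\subseteq X\times D$ and $G_Y\subseteq Y\times D$ are nonempty. Abbreviate their parities by $\psi_X,\psi_Y$, so that $\psi_X+\psi_Y=1$ on $L$. Write

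$$
\chi_X=f_X(T[X])+f_Y(T[Y])+g(T[D])+\psi_{H_X}+\psi_{H_Y}+\psi_H,
$$

where $H_X\subseteq X\times D$, $H_Y\subseteq Y\times D$, and $H\subseteq X\times Y$.

Put $W=Y\cup D$, and consider $\theta=f_Y+g+\psi_{H_Y}$ on the product space

$$
M=\mathcal T(Y)\times L_D\times\mathbb F_2^{Y\times D}\subseteq\mathcal T(W).
$$

If $\theta$ is nonconstant on the hyperplane $M\cap\{\psi_Y=1\}$, put $W$ above $X$ and choose between two points of this hyperplane to make $\chi_X=1$. This is a free reduction.

Otherwise, on $M$, the function $\theta$ is either constant or $\psi_Y$ plus a constant. Because $M$ is a product, $f_Y$ is constant, $g$ is constant on $L_D$, and $H_Y\in\{\varnothing,G_Y\}$. By symmetry, we may also assume that $f_X$ is constant and $H_X\in\{\varnothing,G_X\}$. On $L$ we then have

$$
\chi_X=\psi_H+\epsilon\psi_X+\kappa,\qquad
\chi_Y=\psi_{H^\top}+\epsilon\psi_Y+\kappa',
$$

where $H^\top$ reverses the pairs of $H$, the constants lie in $\mathbb F_2$, and $\kappa+\kappa'=1+|H|+\epsilon$.

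If $\kappa=1$, putting a fixed member of $M\cap\{\psi_Y=1\}$ above $X$ gives a free reduction. The case $\kappa'=1$ is symmetric. We may therefore assume

$$
\chi_X=\psi_H+\epsilon\psi_X,\qquad
\chi_Y=\psi_{H^\top}+\epsilon\psi_Y,\qquad
|H|+\epsilon\text{ is odd}.
\tag{2}
$$

Three subcases remain.

*Case 2a: one side contains distinct vertices $v,v'$, with $v$ incident to $H$ and $v'$ incident to $G$.* Name this side $Y$, and set $Z=X\cup\{v\}$. Put $V\setminus Z$ above $Z$, so that $\psi_X=0$. Fix its internal orientation with $T[D]\in L_D$, using a pair of $G$ at $v'$ to make $\psi_Y=1$.

Every orientation of $Z$ now gives a member of $L$. By (2), $\chi_X=\psi_{H_v}$, where $H_v\ne\varnothing$ consists of the pairs of $H$ at $v$. The space $\{S\in\mathcal T(Z):\psi_{H_v}=1\}$ has type II, with $\{v\}$ in place of $D$. This gives a reduction to $X$.

*Case 2b: $H=\varnothing$.* Then $\epsilon=1$, and $L\cap\{\chi_X=1\}$ is defined by

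$$
T[D]\in L_D,\qquad\psi_X=1,\qquad\psi_Y=0.
$$

If one of $|G_X|,|G_Y|$ is even, name the sides so that $|G_Y|$ is even. Put $Y$ above $X\cup D$, which makes $\psi_Y=0$. Since $|G_X|$ and $|G|$ have the same parity, the remaining conditions define a type II space for $X$. This gives a reduction.

If both are odd, then $|G|$ is even and so $|D|=1$. By Lemma 3, the equation $\psi_Y=0$ defines a flexible space on $W$. Since $|G_X|$ is odd, $L\cap\{\chi_X=1\}$ has type II for $X$, with $W$ in place of $D$. The identity map is a reduction.

*Case 2c: neither previous subcase applies.* On each side, the vertices incident to $H$ and those incident to $G$ form the same singleton. Thus $H=\{(u,v)\}$, every pair of $G_X$ contains $u$, and every pair of $G_Y$ contains $v$. By (2), $\epsilon=0$ and $\chi_X=y_{uv}$. Put $D'=D\cup\{u,v\}$ and

$$
L_{D'}=\{S\in\mathcal T(D'):S[D]\in L_D,\ \psi_G=1,\ u\to v\}.
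$$

We check that this space is flexible.

- For $v$, make $v$ a sink and satisfy $\psi_G=1$ using a pair at $u$.
- For $u$, choose $(v,d)\in G_Y$. Let $u$ beat only $v$, let $v$ beat only $d$, and choose $S[D]$ thin at $d$.
- For $d\in D$ when $|G|$ is odd, put $\{u,v\}$ above a member of $L_D$ thin at $d$.
- If $|G|$ is even, then $D=\{d\}$ and $G=\{(u,d),(v,d)\}$. The transitive order $u,d,v$, listed from best to worst, lies in $L_{D'}$ and is thin at $d$.

Since $D'\cap X=\{u\}$, the condition $S[D']\in L_{D'}$ defines a type I space on $X\cup D'$. Putting $Y\setminus\{v\}$ above it gives a reduction to $X$. ∎

Taking $D=V\setminus A$ and $L_D=\mathcal T(D)$ shows that every selector has a tournament thin at its output.

### A.3 Transitive outcomes

**Lemma 5 (Logarithmic rank).** A selector with $k$ candidates has a transitive input on which its output beats at most $\lfloor\log_2k\rfloor$ vertices.

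*Proof.* Fix a linear order on the noncandidates and put them above the candidates. We may then ignore them. Induct on $k$; the case $k=1$ is immediate. Let the root split the candidates into $X,Y$, with $|X|\le|Y|$, and write

$$
\chi_X=f(T[X])+g(T[Y])+\psi_H,\qquad H\subseteq X\times Y.
$$

If $g$ depends on a pair, take two linear orders on $Y$ that differ only by an adjacent swap of that pair. Put $Y$ above $X$ and choose between these orders to make $\chi_X=1$. This extension is affine in $T[X]$, preserves transitivity, and gives no additional win to a vertex of $X$. Apply induction to the $X$-subtree composed with this extension. The case of nonconstant $f$ is symmetric.

Otherwise $\chi_X=\psi_H+\kappa$. If $\kappa=1$, put a fixed linear order on $Y$ above $X$ and apply induction to $X$. If $\kappa=0$ and $|H|$ is even, put a fixed linear order on $X$ above $Y$ and apply induction to $Y$.

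In the remaining case, $\kappa=0$ and some $v\in Y$ has odd degree in $H$. Put a fixed linear order on $Y\setminus\{v\}$ first, then $X$, then $v$. This forces $\chi_X=1$ and gives each vertex of $X$ one additional win. Induction bounds the total by

$$
1+\lfloor\log_2|X|\rfloor\le\lfloor\log_2k\rfloor.\qquad∎
$$

### A.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Apply Theorem 1(a), and then Lemmas 4 and 5 to the resulting selector. This gives inputs of both required kinds arbitrarily close to $0$. At these inputs, scores tie only if they are locally identical. By continuity, the tournament and the top-ranked alternative remain unchanged on an open neighborhood. Parts (a) and (b) follow, and they give the upper bound in (1).

For the lower bound, put $\ell=\lfloor\log_2n\rfloor$ and label $2^\ell$ alternatives by $0,\ldots,2^\ell-1$. Start with holder $0$. In round $j=0,\ldots,\ell-1$, compare the current holder $a<2^j$ with $a+2^j$, and make the winner the new holder. Round $j$ determines bit $j$ of the final label, so this decision tree has distinct leaves and is a selector.

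Each challenger is new, and each loser is beaten by an alternative that is eliminated later or never. The $\ell$ comparison edges therefore form a tree directed away from the final holder. If its depth is at most $K$, the holder reaches all its $\ell$ other vertices within $K$ steps. Otherwise each of its first $K$ levels is nonempty. Hence $\rho_K\ge\min\{K,\ell\}$ for every $K$. Theorem 1(c) supplies the polynomial layer. ∎

*Proof of Corollary 1.* We use a version of McGarvey's (1953) construction. For each pair $a<b$, choose rankings $\pi_{ab},\pi_{ba}$ that differ only by an adjacent swap, with $a$ ahead of $b$ in the first. If $\mu_0$ is the uniform distribution, then

$$
\mu_x=\mu_0+\sum_{a<b}x_{ab}(\delta_{\pi_{ab}}-\delta_{\pi_{ba}})
$$

is a distribution with margins $x$ for all sufficiently small $x$. The rule's scores at $\mu_x$ are analytic in $x$. Each open set in Theorem 2 contains a rational point, and rational ballot frequencies describe a finite electorate. ∎

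### A.5 Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* Under the hypothesis of (a), the vector in Theorem 1(b) has every coordinate at least $\Delta$. Apply Lemmas 4 and 5.

For (b), put $J=\lceil\log_2(1/\Delta)\rceil$ and use the Newman-type polynomial

$$
\varphi(z)=\prod_{j=1}^J(z+2^{-j})^m\ge0.
$$

For $z\in[\Delta,1/2]$, some $j\in\{1,\ldots,J\}$ satisfies $2^{-j}\le z\le2^{1-j}$. The ratio $|z-2^{-j}|/(z+2^{-j})$ is at most $1/3$ for this $j$ and at most one for the others. Thus $\varphi(-z)/\varphi(z)\le3^{-m}\le1/(2N)$. Define

$$
s_a(x)=\sum_{T':\,a\in C(T')}\ \prod_{b\to c\text{ in }T'}\varphi(x_{bc}).
$$

This layer is equivariant and has the stated degree. Let $w>0$ be the product corresponding to $T(x)$. The products for all other tournaments sum to at most

$$
w\left[\left(1+\frac1{2N}\right)^N-1\right]\le w(e^{1/2}-1)<w.
$$

Every member has score at least $w$, and every nonmember has score less than $w$. ∎

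*Proof of Proposition 1.* For (a), suppose one difference has a nonzero Taylor polynomial of order $k$. By equivariance, all differences between distinct alternatives do, so $s$ has finite order and no two scores are locally identical. Theorem 1(a) and Lemma 5 give transitive inputs arbitrarily near $0$ whose unique maximizer has at most $\lfloor\log_2n\rfloor<n-1$ wins. This contradicts the hypothesis.

For (b), the function equal to $e^{-\tau/z}$ for $z>0$ and zero otherwise is $C^\infty$. Smoothness, nonnegativity, and equivariance follow from the formula. The entry $((I+\Phi)^K)_{ab}$ is a sum of nonnegative walk weights, and it is positive exactly when $a$ reaches $b$ within $K$ steps. Hence $s_a^{(K)}>0$ exactly when $\rho_K(a,T(x))=n-1$. ∎
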